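# Stationary limit points and rates of convergence of trace-balanced scaled BFGS methods on nonconvex analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei's two-parameter scaled BFGS method keeps the trace of its matrix constant. Its convergence theorem for nonconvex functions gives only $\liminf\|g_k\|=0$, and depends on bounds for the scaling parameters which the algorithm does not enforce. We analyze this method, within a class of trace-balanced scalings, without such bounds. The function is real analytic with a bounded level set. The steps satisfy the Wolfe conditions and one further condition: the oscillation of the function along a step is at most a fixed multiple of the decrease achieved. Under these assumptions the whole sequence of gradients tends to zero at a polynomial rate, so every limit point is stationary. The iterates converge if some limit point is an isolated stationary point. They converge R-linearly if some limit point is a local minimizer, possibly nonisolated, at which the Polyak–Łojasiewicz inequality holds. For Andrei's method on polynomials, with the same line search, we also obtain explicit iteration bounds which do not depend on the dimension.

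**Keywords:** Unconstrained optimization · Scaled BFGS method · Nonconvex functions · Global convergence · Łojasiewicz inequality

Mathematics Subject Classification: 65K05, 90C26, 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2. \tag{1.1}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A scaled BFGS method starts from a symmetric positive definite matrix $B_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k. \tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $0<\sigma<\rho<1$, the stepsize $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\sigma g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\rho\, g_k^Ts_k. \tag{1.3}$$

With $y_k=g_{k+1}-g_k$ and parameters $\delta_k,\gamma_k>0$, the update is

$$B_{k+1}=\delta_k\bar B_k+\gamma_k\frac{y_ky_k^T}{y_k^Ts_k},\qquad \bar B_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}. \tag{1.4}$$

The standard BFGS method has $\delta_k=\gamma_k=1$.

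For convex functions the standard method is well understood. Powell [19] proved global convergence, and Byrd and Nocedal [6] developed his use of the trace and the determinant into a general tool. Explicit rates have been obtained more recently [12, 14, 23].

Without convexity the method can fail. Dai [8] gave a smooth example in the plane, and later a polynomial example with unbounded level sets [9]. Mascarenhas [17] obtained bounded level sets with a function of finite smoothness, and noted that analytic functions are too rigid for his construction. Diao [11] gave planar examples for all Wolfe constants. After an exact line search, every update (1.4) gives $y_k^Td_{k+1}=0$. In the plane this determines the next search line, so the examples in [8, 11] apply to every choice of the parameters.

The positive results closest to ours are of two kinds. With exact line searches, Pu and Yu [21] assume that the iterates converge, and Powell [20] treats two variables. With inexact searches, Li and Fukushima alter $y_k$ [15] or skip updates [16]. For analytic functions, Absil, Mahony and Andrews [1] prove convergence of the iterates of line search methods, but they require an angle condition which (1.4) does not supply.

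Scaling goes back to Oren and Luenberger [18]. Cheng and Li [7] and Andrei [3] used $\gamma_k$ to limit the large eigenvalues. Andrei [2] then chose $\delta_k$ so that $\operatorname{tr}B_k=n$, and stated that $\liminf\|g_k\|=0$ without convexity. His proof uses bounded products of the $\delta_k$ and a positive lower bound for $\gamma_k$. The latter implies that $\|y_k\|^2/y_k^Ts_k$ is bounded, which is the property that Powell derives from convexity. This leaves open what the control of the trace achieves by itself.

We study this question for line searches satisfying (1.3) and the oscillation condition (2.1) below. The first three results concern real analytic functions with a bounded level set.

1. For every trace-balanced scaling, including Andrei's, $\|g_k\|\to0$ at a polynomial rate. The iterates converge if one limit point is an isolated stationary point (Theorem 5.1).
2. For the same scalings, the iterates converge R-linearly if one limit point is a local minimizer satisfying the Polyak–Łojasiewicz inequality (Theorem 6.1).
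3. One trace-balanced scaling converges Q-superlinearly at nondegenerate minimizers, if its parameter is small enough for the Hessian, $\sigma<1/2$, and acceptable unit steps are taken (Theorem 6.2).
4. For a polynomial of degree $D$ that is bounded below, with bounded Hessian on a suitable level set, Andrei's method needs $O(\epsilon^{-D})$ iterations to reach $\|g_k\|\le\epsilon$. The constant is explicit and independent of $n$ (Theorem 6.3).

A short determinant argument in the style of [6] gives the lower limit of $\|g_k\|$. The main work is the passage to the full limit. The matrix may become very ill-conditioned near a stationary point, and one must exclude that the iterates then drift away along a level surface. We show that during such a drift the recent gradients are nearly orthogonal to the following steps, and that analyticity prevents this from lasting.

Section 2 gives the algorithm and Section 3 the scalings. Section 4 contains two matrix estimates. Global convergence is proved in Section 5 and the further rates in Section 6.

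## 2. The scaled BFGS method and its line search

Let $h_k=f_k-f_{k+1}$. In addition to (1.3) we require, for a fixed $K\ge1$,

$$|f(x_k+\tau s_k)-f_k|\le Kh_k\qquad(0\le\tau\le1). \tag{2.1}$$

Thus a step may not cross a hill or a valley that is arbitrarily large compared with its gain.

---

**Scaled BFGS algorithm**

1. Choose $x_0$, a positive definite $B_0$, and the constants $\sigma,\rho,K$. Set $k=0$.
2. Stop if $g_k=0$. Otherwise set $d_k=-B_k^{-1}g_k$.
3. Find $\alpha_k$ satisfying (1.3) and (2.1), and set $x_{k+1}=x_k+\alpha_kd_k$.
4. Choose $\delta_k,\gamma_k>0$ and compute $B_{k+1}$ by (1.4).
5. Increase $k$ by one and return to step 2.

---

**Proposition 2.1.** *If $f$ is continuously differentiable and bounded below, the algorithm is well defined and every $B_k$ is positive definite.*

*Proof* Let $B_k$ be positive definite and $\phi(\alpha)=f(x_k+\alpha d_k)$. Since $\phi$ is bounded below, there is a smallest $\alpha>0$ with $\phi'(\alpha)=\rho\phi'(0)$. On $[0,\alpha]$ we have $\phi'\le\rho\phi'(0)<0$. Hence this step satisfies (1.3), and (2.1) with $K=1$. The matrix $\bar B_k$ is positive semidefinite with kernel spanned by $s_k$, and (1.3) gives $y_k^Ts_k>0$. Therefore $B_{k+1}$ is positive definite. ■

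A Wolfe step satisfies (2.1) with $K=1$ if $f$ decreases along it, and with $K=1/\sigma$ if $f$ is convex along it. In general it suffices to test (2.1) on a grid of the segment with spacing at most $\sqrt{h_k}$. Linear interpolation then gives (2.1) with $K+L/8$, where $L$ bounds the Hessian on the segment. For a polynomial of degree $D$, the function $\phi$ is determined by $D+1$ values.

From now on $g_k\ne0$ for all $k$. We use the notation

$$\eta_k=-g_k^Ts_k>0,\qquad t_k=\frac{y_k^Ts_k}{\eta_k}\ge1-\rho,\qquad \cos\theta_k=\frac{\eta_k}{\|g_k\|\|s_k\|},\qquad e_k=\left(\|y_k\|^2+y_k^Ts_k\right)^{1/2}.$$

## 3. Selection of the scaling parameters

We call a scaling *trace-balanced* if there is $\omega\in(0,1)$ such that, for all $k$,

$$\delta_k\operatorname{tr}\bar B_k\ge\omega\operatorname{tr}B_{k+1},\qquad \gamma_k\frac{e_k^2}{y_k^Ts_k}\ge\omega\operatorname{tr}B_{k+1}. \tag{3.1}$$

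In particular, (3.1) holds if each of the two terms of (1.4) carries a fixed share of the trace. The following rules enforce it for every function.

1\) *Constant trace* (Andrei [2]). Take $B_0=I$ and

$$\gamma_k=\min\left\{\frac{y_k^Ts_k}{\|y_k\|^2+|s_k^Tg_{k+1}|},\,1\right\},\qquad \delta_k=\frac{n-\gamma_k\|y_k\|^2/y_k^Ts_k}{\operatorname{tr}\bar B_k}. \tag{3.2}$$

2\) *Scaling only when the trace is unbalanced.* Fix $\omega_0\in(0,1)$ and put $M_k=\|y_k\|^2/y_k^Ts_k$. Take

$$\gamma_k=1,\qquad \delta_k=\text{the point of }\left[\frac{\omega_0M_k}{\operatorname{tr}\bar B_k},\ \frac{M_k}{\omega_0\operatorname{tr}\bar B_k}\right]\text{ nearest to }1. \tag{3.3}$$

This is the standard update unless the traces of its two terms differ by more than the factor $1/\omega_0$.

**Proposition 3.1.** *Rule (3.2) is trace-balanced with $\omega=(1-\rho)/n$, and rule (3.3) with $\omega=\omega_0/2$.*

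*Proof* We have $|s_k^Tg_{k+1}|=|t_k-1|\eta_k\le y_k^Ts_k/(1-\rho)$. Hence (3.2) gives

$$\|y_k\|^2\le\frac{y_k^Ts_k}{\gamma_k}\le\frac{e_k^2}{1-\rho}. \tag{3.4}$$

Moreover $\operatorname{tr}B_{k+1}=n$. The left inequality in (3.4) gives $\delta_k\operatorname{tr}\bar B_k\ge n-1$, and the right one gives the second part of (3.1). Under (3.3), each term of (1.4) carries at least the share $\omega_0/(1+\omega_0)$ of the trace. ■

## 4. Analysis of the trace-balanced update

Put $A_k=B_k/\operatorname{tr}B_k$, $\bar A_k=\bar B_k/\operatorname{tr}B_k$ and $v_k=g_k/\|g_k\|$. Since $B_ks_k$ is parallel to $g_k$,

$$A_k=\bar A_k+\lambda_kv_kv_k^T,\qquad \bar A_ks_k=0,\qquad \operatorname{tr}\bar A_k=1-\lambda_k,$$

where $0<\lambda_k<1$. The update becomes

$$A_{k+1}=\frac{1-b_k}{1-\lambda_k}\bar A_k+\frac{y_ky_k^T}{a_k},\qquad a_k=\frac{y_k^Ts_k\operatorname{tr}B_{k+1}}{\gamma_k},\quad b_k=\frac{\|y_k\|^2}{a_k}. \tag{4.1}$$

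Condition (3.1) reads

$$1-b_k\ge\omega,\qquad a_k\le e_k^2/\omega. \tag{4.2}$$

**Proposition 4.1.** *For a trace-balanced scaling there is a constant $C$ such that*

$$\prod_{j<k}\|g_j\|\le C^k\prod_{j<k}e_j\qquad(k\ge1). \tag{4.3}$$

*For rule (3.2),*

$$\prod_{j<k}\|g_j\|^2\le\prod_{j<k}\frac{\|y_j\|^2+\eta_j}{(1-\rho)^3}. \tag{4.4}$$

*Proof* The update (1.4) multiplies the determinant by $\delta_k^{n-1}\gamma_ky_k^Ts_k/s_k^TB_ks_k$ (see [2, (5.7)]). Since $s_k^TA_ks_k=\lambda_k\eta_k^2/\|g_k\|^2$, this gives

$$\frac{\det A_{k+1}}{\det A_k}=\frac{(1-b_k)^{n-1}}{\lambda_k(1-\lambda_k)^{n-1}}\cdot\frac{t_k^2\|g_k\|^2}{a_k}. \tag{4.5}$$

By (4.2), the right side is at least $\omega^n(1-\rho)^2\|g_k\|^2/e_k^2$. Multiplying and using $\det A_k\le n^{-n}$ proves (4.3).

Under (3.2) we have $b_k\le1/n$, $a_k=n\,y_k^Ts_k/\gamma_k$ and $\det A_0=n^{-n}$. Also $\lambda(1-\lambda)^{n-1}\le n^{-1}(1-1/n)^{n-1}$ on $[0,1]$. By (3.4), the right side of (4.5) is therefore at least

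$$\frac{\gamma_kt_k^2\|g_k\|^2}{y_k^Ts_k}\ge\frac{(1-\rho)t_k^2\|g_k\|^2}{\|y_k\|^2+t_k\eta_k}\ge\frac{(1-\rho)^3\|g_k\|^2}{\|y_k\|^2+\eta_k}.$$

Multiplying these inequalities proves (4.4). ■

Inequality (4.3) concerns the whole history of the run. It says little about a later group of iterations, because $\det A_k$ may be extremely small when the group begins. For such groups we use the matrices

$$E_k=A_k+v_kv_k^T.$$

The added term compensates for the direction which the update removes.

**Proposition 4.2.** *Let the scaling be trace-balanced, and let $J$ be an interval of indices on which $e_j\le\|g_j\|$. Then for $i\le j$ in $J$,*

$$(v_i^Ts_j)^2\le2\,(16/\omega)^{j-i}\|s_j\|^2\cos^2\theta_j. \tag{4.6}$$

*For $\xi\in(0,1]$, the numbers $\Gamma_j=\det(E_j+\xi I)$ lie in $[\xi^n,3^n]$. For $j\in J$ they satisfy $\Gamma_{j+1}\ge(\omega/16)^n\Gamma_j$, and*

$$\Gamma_{j+1}\ge\left(\frac{\omega}{16}\right)^n\frac{\omega(1-\rho)^2}{3}\,\frac{\|g_j\|^2}{e_j^2}\,\Gamma_j\qquad\text{if }\cos^2\theta_j\ge\xi. \tag{4.7}$$

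*Proof* Let $j\in J$. Then $\|g_{j+1}\|\le2\|g_j\|$ and $\omega a_j\le\|g_j\|^2$. From $g_j=g_{j+1}-y_j$ we obtain

$$v_jv_j^T\preceq8v_{j+1}v_{j+1}^T+\frac2\omega\frac{y_jy_j^T}{a_j}.$$

Moreover $E_j\preceq\bar A_j+2v_jv_j^T$, while (4.1) and (4.2) give

$$E_{j+1}\succeq\omega\bar A_j+\frac{y_jy_j^T}{a_j}+v_{j+1}v_{j+1}^T.$$

Together these imply

$$E_{j+1}\succeq\frac{\omega}{16}\left(E_j+\frac{y_jy_j^T}{a_j}\right). \tag{4.8}$$

Hence $v_iv_i^T\preceq E_i\preceq(16/\omega)^{j-i}E_j$. Since

$$s_j^TE_js_j=(1+\lambda_j)(v_j^Ts_j)^2\le2\|s_j\|^2\cos^2\theta_j,$$

inequality (4.6) follows.

The bounds on $\Gamma_j$ follow from $0\preceq E_j\preceq2I$. By (4.8),

$$\Gamma_{j+1}\ge\left(\frac{\omega}{16}\right)^n\Gamma_j\left(1+\frac{y_j^T(E_j+\xi I)^{-1}y_j}{a_j}\right).$$

If $\cos^2\theta_j\ge\xi$, then $s_j^T(E_j+\xi I)s_j\le3\eta_j^2/\|g_j\|^2$. The Cauchy–Schwarz inequality gives $y_j^T(E_j+\xi I)^{-1}y_j\ge t_j^2\|g_j\|^2/3$. With (4.2), this proves (4.7). ■

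## 5. Convergence analysis

Throughout this section we make the following assumption.

**Assumption A.** The function $f$ is real analytic on $\mathbb R^n$ and $S=\{x:f(x)\le f_0\}$ is bounded. The steps satisfy (1.3) and (2.1), and the scaling is trace-balanced.

Let $U$ be a closed ball containing $S$. Put $f_\infty=\lim f_k$ and $\Delta_k=f_k-f_\infty>0$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $f$, on the run and on fixed parameters, but not on the iteration index. Since $\nabla f$ is Lipschitz on $U$, we have $e_k\le C\|s_k\|$.

We use three known facts. In them, *definable* refers to sets and functions described by first-order formulas in polynomials and analytic functions restricted to compact balls.

- **(F1)** Near each point $z$ one has $\|\nabla f(x)\|\ge c|f(x)-f(z)|^\vartheta$ for some $\vartheta\in(0,1)$. This is Łojasiewicz's gradient inequality [1, 4].
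- **(F2)** Let $\Phi,\Psi$ be continuous definable functions on a compact set, with $\Psi=0$ wherever $\Phi=0$. Then $|\Psi|^\nu\le C|\Phi|$ for some $\nu>0$ [4, 13].
- **(F3)** For a definable family of subsets of $\mathbb R$ there is $N_0$ such that every member is a union of at most $N_0$ points and intervals [13].

**Proposition 5.1.** *There is an integer $D\ge2$, depending only on $f$ and $S$, such that*

$$\|s_k\|^D\le Ch_k. \tag{5.1}$$

*If $f$ is a polynomial, one may take $D$ to be its degree.*

*Proof* For $x\in S$ and a unit vector $w$, let $\phi_i(x,w)$ be the $i$th Taylor coefficient of $\tau\mapsto f(x+\tau w)$ at zero. The compact sets

$$Z_D=\{(x,w):\phi_1=\dots=\phi_D=0\}$$

decrease with $D$. Their intersection is empty, since otherwise $S$ would contain a line. Hence some $Z_D$ is empty, and $\max_{1\le i\le D}|\phi_i|\ge c$. For a polynomial this holds with $D$ equal to the degree.

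By Taylor's theorem and the equivalence of norms on polynomials of degree at most $D$, for $\ell\le1$,

$$\max_{0\le\tau\le\ell}|f(x+\tau w)-f(x)|\ge c\ell^D-C\ell^{D+1}.$$

The left side is nondecreasing in $\ell$. It is therefore at least $c\ell^D$, with a smaller $c$, for all $\ell\le\operatorname{diam}S$. Now apply (2.1). ■

**Proposition 5.2.** *There is $\vartheta\in(1/2,1)$ such that $\|g_k\|\ge c\Delta_k^\vartheta$ for all $k$, and*

$$\Delta_k\le Ck^{-1/(\vartheta D-1)}\qquad(k\ge1). \tag{5.2}$$

*Proof* Cover the compact set $\{f=f_\infty\}$ by finitely many neighborhoods from (F1), and increase the exponent if necessary. This proves the first inequality for large $k$. Decreasing $c$ extends it to all $k$.

Together with (4.3) and (5.1), it gives $\prod_{j<k}h_j\Delta_j^{-\vartheta D}\ge c^k$. By the arithmetic–geometric mean inequality,

$$ck\le\sum_{j<k}\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^{\vartheta D}}\le\int_{\Delta_k}^\infty u^{-\vartheta D}\,du.$$

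Since $\vartheta D>1$, this proves (5.2). ■

The next proposition limits how long the near orthogonality (4.6) can coexist with a decrease of $f$.

**Proposition 5.3.** *There are an integer $N\ge2$ and $\nu>0$ such that, for all $z_1,\dots,z_N\in U$,*

$$\min_{i<j}|f(z_i)-f(z_j)|^\nu\le C\max_{i<j}|\nabla f(z_i)^T(z_j-z_i)|. \tag{5.3}$$

*Proof* For $z\in\mathbb R^n$ and $W\in\mathbb R^{n\times n}$ consider the set

$$\{f(x):\ x\in U,\ x\in z+\operatorname{range}W,\ W^T\nabla f(x)=0\}.$$

It consists of critical values of $f$ restricted to an affine subspace, so it has measure zero by Sard's theorem. These sets form a definable family. By (F3), each has at most $N_0$ elements. Put $N=(n+1)N_0+1$.

Suppose that the right side of (5.3) vanishes. Then $z_i$ is a critical point of $f$ restricted to the affine hull of $z_i,\dots,z_N$. These hulls are nested, so at most $n+1$ of them are distinct. One of them therefore occurs for at least $N_0+1$ indices, and two of the corresponding values $f(z_i)$ coincide. Thus the left side vanishes as well. Apply (F2) on $U^N$. ■

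We can now show that the gradient cannot remain nearly constant for long.

**Proposition 5.4.** *Let $\varepsilon\in(0,1)$. For all sufficiently large $k$, with $m=\lceil k^\varepsilon\rceil$,*

$$\sum_{j=k}^{k+m-1}e_j\ge\Delta_k^\varepsilon\|g_k\|. \tag{5.4}$$

*Proof* Suppose that (5.4) fails for arbitrarily large $k$. In what follows $k$ is such an index and is sufficiently large. Put

$$J=\{k,\dots,k+m-1\},\qquad X=\ln\frac1{\Delta_k},\qquad X_0=\frac X{2D},\qquad u_j=\ln\frac1{\|s_j\|}.$$

Note that $X\to\infty$ with $k$. Since $\|y_j\|\le e_j$ and $\Delta_k^\varepsilon\le1/2$, we have $\|g_j\|\ge\|g_k\|/2\ge e_j$ on $J$. Thus Proposition 4.2 applies to $J$.

*Step 1: the range of the step lengths.* By (5.1), $u_j\ge X/D-C\ge X_0$ on $J$. By Proposition 5.2 and the bound just obtained, $\|g_i\|\ge c\Delta_k$ for every $i<k+m$. Apply (4.3) with $k+m\le2k$ factors. Since all $e_i$ are bounded, for each $j\in J$ we get

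$$(c\Delta_k)^{k+m}\le C^{k+m}\|s_j\|.$$

Hence $u_j\le2k(X+C)$, and so

$$X_0\le u_j<k^2X_0\qquad(j\in J). \tag{5.5}$$

The nonnegative number $\ln(\|g_j\|/e_j)$ is at least $\varepsilon X-C$, because (5.4) fails. It is also at least $u_j-X-C$, because $\|g_j\|\ge c\Delta_k$ and $e_j\le C\|s_j\|$. Adding $\varepsilon$ times the second bound to the first gives

$$2\ln\frac{\|g_j\|}{e_j}\ge\varepsilon u_j-C\qquad(j\in J). \tag{5.6}$$

*Step 2: steps of comparable size.* Fix an integer $Q>2/\varepsilon$ and put $R=k^{2/Q}$. Then $R/m\to0$. Say that $j\in J$ has class $i$ if

$$X_0R^i\le u_j<X_0R^{i+1}.$$

By (5.5), only the classes $0,\dots,Q-1$ occur.

We claim that an interval of at least $N^q$ indices using at most $q$ classes contains a subinterval in which the least class occurs at least $N$ times. This is clear for $q=1$. For $q>1$, suppose that the least class occurs fewer than $N$ times, and delete its indices. At most $N$ intervals remain, with at least $N^q-N+1$ indices in total. One of them has at least $N^{q-1}$ indices and uses at most $q-1$ classes. The claim follows by induction.

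*Step 3: a lower bound for some cosines.* Take any $N^Q$ consecutive indices of $J$. Let $J'$ be a subinterval given by Step 2, let $i$ be its least class, and let $j_1<\dots<j_N$ be indices of that class in $J'$. Apply (5.3) to the points $x_{j_1},\dots,x_{j_N}$.

By (5.1), their function values differ pairwise by at least $c\exp(-DX_0R^{i+1})$. On the other hand, the gradients and the steps are bounded and $|J'|\le N^Q$. Hence (4.6) gives, for $l<l'$,

$$|g_{j_l}^T(x_{j_{l'}}-x_{j_l})|\le\sum_{j=j_l}^{j_{l'}-1}|g_{j_l}^Ts_j|\le C\max_{j\in J'}\cos\theta_j.$$

Therefore some $j\in J'$ satisfies

$$\cos^2\theta_j\ge\xi_i:=\exp(-3\nu DX_0R^{i+1}),\qquad u_j\ge X_0R^i. \tag{5.7}$$

The interval $J$ contains $\lfloor m/N^Q\rfloor$ disjoint blocks of $N^Q$ indices, and there are $Q$ classes. Thus for one value of $i$, at least $cm$ indices of $J$ satisfy (5.7).

*Step 4: the determinant.* Use Proposition 4.2 with $\xi=\xi_i$. At every index of $J$, $\ln\Gamma_j$ decreases by at most $C$. At an index satisfying (5.7), it increases by at least $\varepsilon X_0R^i-C$, by (4.7) and (5.6). Its total increase is at most $n\ln(3/\xi_i)$. Hence

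$$cm\,\varepsilon X_0R^i-Cm\le n\ln3+3n\nu DX_0R^{i+1}.$$

Dividing by $mX_0R^i$ gives $c\varepsilon\le C/X_0+CR/m$. The right side tends to zero, which is a contradiction. ■

**Theorem 5.1.** *Under Assumption A, with $D$ as in Proposition 5.1,*

$$\|g_k\|=O\!\left(k^{-1/(D(D-1))}\right),\qquad f_k-f_\infty=O\!\left(k^{-1/(D-1)}\right). \tag{5.8}$$

*The limit points of $\{x_k\}$ form a compact connected set of stationary points. If one of them is an isolated stationary point, the whole sequence converges to it.*

*Proof* The second estimate follows from (5.2). For $j\ge k$, (5.1) gives $e_j\le C\Delta_k^{1/D}$. Hence for $\varepsilon<1/D$ and large $k$, (5.4) and (5.2) give

$$\|g_k\|\le Ck^\varepsilon\Delta_k^{1/D-\varepsilon}\le Ck^{\,\varepsilon-(1/D-\varepsilon)/(\vartheta D-1)}.$$

Since $\vartheta<1$, the exponent is below $-1/(D(D-1))$ when $\varepsilon$ is small. This proves the first estimate, and so every limit point is stationary.

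The sequence is bounded and $s_k\to0$, so its set of limit points is compact and connected. If this set contains an isolated stationary point, it consists of that point alone. ■

**Corollary 5.1.** *Let $f$ be real analytic with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For almost every $w\in\mathbb R^n$, every run of the algorithm on $f(x)-w^Tx$ with a trace-balanced scaling converges to a single stationary point, whatever the starting point.*

*Proof* The level sets are bounded. By Sard's theorem almost every $w$ is a regular value of $\nabla f$, and then all stationary points of $f(x)-w^Tx$ are isolated. ■

## 6. Linear and superlinear convergence and complexity

We first consider local minimizers $x^*$ near which the Polyak–Łojasiewicz inequality holds:

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f(x^*)),\qquad\mu>0. \tag{6.1}$$

Such minimizers may form a curved manifold, and then $f$ is not convex in any neighborhood of $x^*$ (see [22]).

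We use two classical inequalities for a polynomial $P$ of degree at most $D$ [5]. Markov's inequality states that $|P'|\le(2D^2/T)\max_{[0,T]}|P|$ on $[0,T]$. Chebyshev's inequality implies that $\max_{[0,T]}|P|\le(4T)^D\max_{[0,1]}|P|$ for $T\ge1$. Both extend to vector-valued polynomials by taking inner products with unit vectors.

**Theorem 6.1.** *Under Assumption A, suppose that some limit point $x^*$ is a local minimizer near which (6.1) holds. Then $x_k\to x^*$ R-linearly.*

*Proof* We have $f(x^*)=f_\infty$. Choose $r>0$ such that, within distance $3r$ of $x^*$, both (6.1) and $\|\nabla f\|^2\le C(f-f_\infty)$ hold. The second inequality follows by taking a short gradient step, since $x^*$ is a local minimizer.

*Step 1: an estimate for one step.* We show that, for large $j$ with $\|x_j-x^*\|\le2r$,

$$e_j^2\le C\Delta_j(h_j/\Delta_j)^{2/D}. \tag{6.2}$$

Put $\phi(\tau)=f(x_j+\tau s_j)-f_j$ and $T=(\Delta_j/h_j)^{1/D}\ge1$. By (5.1), $(T\|s_j\|)^D\le C\Delta_j$. Hence the points $x_j+\tau s_j$, $0\le\tau\le T$, lie within $3r$ of $x^*$.

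By (2.1) and (5.1), the Taylor polynomial of degree $D$ of $\phi$ is bounded by $Ch_j$ on $[0,1]$. So are its coefficients. Taylor's theorem then gives

$$y_j^Ts_j=\phi'(1)-\phi'(0)\le Ch_j\le C\Delta_jT^{-2},\qquad \max_{[0,T]}|\phi|\le C\Delta_j.$$

It follows that $\|\nabla f(x_j+\tau s_j)\|\le C\sqrt{\Delta_j}$ on $[0,T]$. This vector function differs from its Taylor polynomial of degree $D-1$ by at most $C(\tau\|s_j\|)^D\le C\Delta_j(\tau/T)^D$. Markov's inequality for that polynomial gives $\|y_j\|\le C\sqrt{\Delta_j}/T$. This proves (6.2).

*Step 2: the iterates stay near $x^*$.* We apply the Łojasiewicz trapping argument (compare [1]) to groups of iterations. Choose $\varepsilon>0$ with $\beta:=1/D-(D+D^2)\varepsilon>0$. Let $k$ be large with $\|x_k-x^*\|\le r$, and let $m=\lceil k^\varepsilon\rceil$. By (5.2), $m\le C\Delta_k^{-(D-1)\varepsilon}$. Thus

$$\sum_{j=k}^{k+m-1}\|s_j\|\le C\Delta_k^{1/D-D\varepsilon}\le r.$$

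By (5.4) and (6.1), one of these steps has $e_j\ge c\Delta_k^{1/2+D\varepsilon}$. Since $\Delta_j\le\Delta_k$ and $D\ge2$, (6.2) gives

$$\Delta_k-\Delta_{k+m}\ge h_j\ge c\,e_j^D\Delta_j^{1-D/2}\ge c\Delta_k^{1+D^2\varepsilon}.$$

By concavity of $u\mapsto u^\beta$, we obtain

$$\sum_{j=k}^{k+m-1}\|s_j\|\le C\Delta_k^{\beta-1}(\Delta_k-\Delta_{k+m})\le C(\Delta_k^\beta-\Delta_{k+m}^\beta).$$

Start from a large $k$ with $\|x_k-x^*\|+C\Delta_k^\beta\le r$ and apply this estimate to successive groups. By induction the iterates remain within $r$ of $x^*$, and their path has finite length. Hence $x_k\to x^*$.

*Step 3: the rate.* Now (6.1) and (6.2) give $e_j/\|g_j\|\le C(h_j/\Delta_j)^{1/D}$ for large $j$, and for all $j$ after increasing $C$. By (4.3), $\prod_{j<k}(h_j/\Delta_j)\ge c^k$. Therefore $\sum_{j<k}h_j/\Delta_j\ge ck$, and

$$\Delta_k=\Delta_0\prod_{j<k}(1-h_j/\Delta_j)\le\Delta_0e^{-ck}.$$

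By (5.1) the steps also decay geometrically. ■

Trace balance is compatible with the usual local speed of the BFGS method. The next proof reduces to the argument of Byrd and Nocedal [6].

**Theorem 6.2.** *Under Assumption A, use rule (3.3). Let $\sigma<1/2$ and $K>1$, and take $\alpha_k=1$ whenever it is acceptable. Suppose that $G=\nabla^2f(x^*)$ is positive definite at some limit point $x^*$, with condition number $\kappa$ satisfying $(n-1)\omega_0\kappa<1$. Then $x_k\to x^*$ Q-superlinearly.*

*Proof* By Theorem 5.1, $x^*$ is stationary, so it is a local minimizer satisfying (6.1). By Theorem 6.1, $\|y_k-Gs_k\|\le\varepsilon_k\|s_k\|$ with $\sum\varepsilon_k<\infty$. Let

$$\psi(B)=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B)\ge n.$$

As a function of the parameter $\delta$, $\psi(B_{k+1})$ equals $\delta\operatorname{tr}(G^{-1}\bar B_k)-(n-1)\ln\delta$ plus a constant. It is convex, and its minimizer $\delta^*$ satisfies

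$$(n-1)\lambda_{\min}(G)\le\delta^*\operatorname{tr}\bar B_k\le(n-1)\lambda_{\max}(G).$$

Also $\lambda_{\min}(G)-o(1)\le M_k\le\lambda_{\max}(G)+o(1)$. The condition on $\kappa$ therefore places $\delta^*$ in the interval (3.3) for large $k$. Then $\delta_k$ lies between $1$ and $\delta^*$, so $\psi(B_{k+1})$ is no larger than for the standard update.

Put

$$q_k=\frac{s_k^TB_ks_k}{s_k^TGs_k},\qquad p_k=\frac{s_k^TB_kG^{-1}B_ks_k}{s_k^TB_ks_k}\ge q_k.$$

The trace and determinant formulas for the standard update give, for large $k$,

$$\psi(B_{k+1})\le\psi(B_k)+C\varepsilon_k-(p_k-1-\ln p_k)-\ln(p_k/q_k).$$

Summing shows that $p_k\to1$ and $q_k\to1$. Consequently

$$\frac{\|G^{-1/2}(B_k-G)s_k\|^2}{s_k^TGs_k}=p_kq_k-2q_k+1\to0,$$

which is the Dennis–Moré condition [10]. Thus $g_k=-Gd_k+o(\|d_k\|)$ and $d_k\to0$. It follows that $\nabla f(x_k+d_k)=o(\|d_k\|)$ and, uniformly on $[0,1]$,

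$$f(x_k+\tau d_k)-f_k=\left(-\tau+\tau^2/2+o(1)\right)d_k^TGd_k.$$

The unit step eventually satisfies (1.3) and (2.1). Then $\|g_{k+1}\|=o(\|g_k\|)$, which proves the theorem. ■

For polynomials the estimate (6.2) has a global and explicit form. The level set need not be bounded.

**Theorem 6.3.** *Let $f$ be a polynomial of degree $D\ge2$ with $f_*=\inf f>-\infty$, and put $F_k=f_k-f_*$. Suppose that $\|\nabla^2f\|\le L$ on $S'=\{x:f(x)-f_*\le2F_0\}$. Use rule (3.2) with steps satisfying (1.3) and (2.1), and let*

$$\Lambda=\frac{256D^4KL+1/\sigma}{(1-\rho)^3}.$$

*Then for every $k\ge1$,*

$$\min_{j<k}\|g_j\|^2\le\Lambda F_0\,k^{-2/D}. \tag{6.3}$$

*If also $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$ whenever $f(x)\le f_0$, where $\mu>0$, then*

$$F_k\le F_0\exp\left(-(2\mu/\Lambda)^{D/2}k\right). \tag{6.4}$$

*Proof* A gradient step with stepsize $1/L$ from a point of $S'$ remains in $S'$ and decreases $f$ by at least $\|\nabla f\|^2/(2L)$. Hence $\|\nabla f\|^2\le2L(f-f_*)$ on $S'$.

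Fix $j$ and put $T=\frac14\left(F_j/(Kh_j)\right)^{1/D}$. Suppose first that $T\ge1$. By (2.1) and Chebyshev's inequality, $f(x_j+\tau s_j)-f_*\le2F_j$ on $[0,T]$. The gradient there has norm at most $2\sqrt{LF_j}$, and Markov's inequality gives

$$\|y_j\|\le4D^2\sqrt{LF_j}/T.$$

If $T<1$, the same bound follows from $\|y_j\|\le2\sqrt{2LF_j}$. By (1.3), $\eta_j\le h_j/\sigma\le F_j(h_j/F_j)^{2/D}/\sigma$. Substituting these bounds in (4.4), we obtain

$$\prod_{j<k}\|g_j\|^2\le\prod_{j<k}\Lambda F_j(h_j/F_j)^{2/D}. \tag{6.5}$$

Since $F_j\le F_0$ and $\prod_{j<k}h_j\le(F_0/k)^k$, this proves (6.3).

Under the additional hypothesis, (6.5) shows that the geometric mean of the ratios $h_j/F_j$ is at least $(2\mu/\Lambda)^{D/2}$. So is their arithmetic mean. Now (6.4) follows from $F_k=F_0\prod_{j<k}(1-h_j/F_j)$. ■

## 7. Conclusions

The constant trace was introduced in [2] to cluster the eigenvalues. Our analysis shows a second effect. Trace balance limits how much information one update can erase while the gradient changes slowly, as expressed by (4.8). For analytic functions with a bounded level set, and Wolfe steps satisfying (2.1), this is enough to make every limit point stationary. No update is skipped, $y_k$ is not altered, and no bound on the condition numbers of the matrices is assumed.

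The results have three limitations. We have not proved that the iterates converge when no limit point is an isolated stationary point or a minimizer satisfying (6.1). We do not claim that the exponents in (5.8) and (6.3) are sharp. Finally, the standard BFGS update does not enforce (3.1), so the theorems do not cover it in general.

## References

[1] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531–547 (2005)

[2] Andrei, N.: A scaled BFGS method with two parameters for unconstrained optimization. Manuscript, May 5, 2017

[3] Andrei, N.: An adaptive scaled BFGS method for unconstrained optimization. Numer. Algorithms 77, 413–432 (2018)

[4] Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 5–42 (1988)

[5] Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)

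[6] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26, 727–739 (1989)

[7] Cheng, W.Y., Li, D.H.: Spectral scaling BFGS method. J. Optim. Theory Appl. 146, 305–319 (2010)

[8] Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. 13, 693–701 (2002)

[9] Dai, Y.-H.: A perfect example for the BFGS method. Math. Program. 138, 501–530 (2013)

[10] Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. 28, 549–560 (1974)

[11] Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)

[12] Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)

[13] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540 (1996)

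[14] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731 (2024)

[15] Li, D.-H., Fukushima, M.: A modified BFGS method and its global convergence in nonconvex minimization. J. Comput. Appl. Math. 129, 15–35 (2001)

[16] Li, D.-H., Fukushima, M.: On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J. Optim. 11, 1054–1064 (2001)

[17] Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. arXiv:1309.7922 (2013)

[18] Oren, S.S., Luenberger, D.G.: Self-scaling variable metric (SSVM) algorithms, Part I. Management Sci. 20, 845–862 (1974)

[19] Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings IX, 53–72 (1976)

[20] Powell, M.J.D.: On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program. 87, 281–301 (2000)

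[21] Pu, D., Yu, W.: On the convergence property of the DFP algorithm. Ann. Oper. Res. 24, 175–184 (1990)

[22] Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)

[23] Rodomanov, A.: Global complexity analysis of BFGS. arXiv:2404.15051 (2024)
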